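# Control of Unknown (Noise-Free) Linear Systems without Learning: Optimal Rates from Receding Horizon Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A feedback law is constructed that regulates unknown, noise-free, discrete-time linear time-invariant systems without an estimator or an adaptation variable. The law is a fixed function of time and of a finite window of input and output data, and it is smooth in the data. Only the numbers of inputs and outputs are known. On every system, it attains the best exponential rate that any Borel law with the same window can attain from a set of initial states of positive measure, even when that law is designed from the model. The current output and one component of the previous input suffice for all stabilizable and detectable systems, whereas no fixed number of outputs alone does. The guarantees are not uniform in the system or in the initial time. For first-order systems, we also show that continuous static laws vanishing at zero have a worst-case peak that is exponential in the uncertainty of the pole.

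## I. Introduction

A controller for an unknown system is usually expected to accumulate information, in the form of a parameter estimate, an adaptive gain or a switching index. In this work we determine how much of this information is needed for convergence, and what is lost when it is discarded.

Our starting point is the receding horizon learning scheme of Ebenbauer, Pfitz and Yu [1]. It collects recent data in a vector $x$, fits a signal model by proximal minimization, and solves an optimal control problem with terminal weight $\Gamma(x)/\epsilon(k)$. Here $\Gamma$ is quadratic and $\epsilon(k)$ is a prescribed null sequence. Their Theorem 3 states that the state of a stabilizable and detectable system converges to zero. It requires an upper bound on the order and a boundedness hypothesis on the closed-loop gains (Assumption 5 b) there), and it gives no rate. We show that one ingredient of this scheme, the comparison of $\Gamma(x)$ with prescribed time sequences, can do all of the adaptation.

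Stabilization without estimation goes back to the dense search of Mårtensson [2]. The closest result known to us is that of Miller [3], whose time-varying controller stabilizes every stabilizable and detectable system. In discrete time it has two states and switches among countably many first-order linear time-varying compensators. We borrow the idea of a countable list of linear candidates, but we do not store a position in the list.

Two other earlier ideas are related to our construction. Funnel control [4] uses gains that depend on the ratio of a signal to a prescribed boundary, for continuous-time systems with a high-gain property. Nested regions are used in [5] to combine state feedback laws for simultaneous stabilization. The need for nonlinear dynamic feedback in robust stabilization was recently studied in [6], for laws that do not depend on time.

For a *known* system, stabilization by time-varying static output gains is Brockett's problem [7]. In the discrete-time single-input single-output case, stabilizability was characterized by Leonov [8] and nullifiability by Artstein and Weiss [9]. We need a multivariable version of these results with rates, and we include a proof.

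The contributions are as follows. All of them concern noise-free linear time-invariant systems.

1. For each data window, one smooth law attains the optimal exponential rate on all systems of all orders. Knowledge of the model therefore does not improve this rate. This is the main result.
2. A law that stores one component of the previous input stabilizes every stabilizable and detectable system. On controllable and observable systems it converges faster than every exponential. This lowers the controller dimension of [3] from two to one, which is the minimum.
3. A law that stores nothing stabilizes every system for which any Borel time-varying static output feedback can do so.
4. Memory does improve the transient. For a first-order system with a pole in $[-\Delta,\Delta]$, the best worst-case peak among continuous static laws vanishing at zero is $e^{\Theta(\Delta)}$. With one stored input it is at most $1+\Delta$.

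## II. Problem Statement

We study systems of the form

$$z(k+1)=Fz(k)+Gv(k),\qquad y(k)=Hz(k), \tag{1}$$

where $z(k)\in\mathbb R^n$, $v(k)\in\mathbb R^q$, $y(k)\in\mathbb R^p$ and $k\in\mathbb N=\{0,1,\dots\}$.

**Assumption 1.** The numbers $p,q\ge1$ and the time $k$ are available to the controller. Nothing is known about $F,G,H$ or $n$.

Stabilizability and detectability are assumed only where stated. Fix $N_y\ge1$, $N_v\ge0$ and a nonzero matrix $J$ with $q$ columns, which selects the stored input components. The *window* is

$$x(k)=\operatorname{col}\big(y(k),\dots,y(k-N_y+1),\,Jv(k-1),\dots,Jv(k-N_v)\big)\in\mathbb R^d. \tag{2}$$

Entries that precede the initial time are arbitrary constants. A *window law* is a feedback

$$v(k)=\kappa(k,x(k)) \tag{3}$$

in which each $\kappa(k,\cdot)$ is Borel measurable. It is *static* if $N_y=1$ and $N_v=0$.

Let $\xi(k)$ consist of $z(k)$ and the entries of (2) other than $y(k)$. Then

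$$\xi(k+1)=A\xi(k)+Bv(k),\qquad x(k)=C\xi(k), \tag{4}$$

where

$$A=\begin{bmatrix}F&0\\ *&S\end{bmatrix},\quad B=\begin{bmatrix}G\\ *\end{bmatrix},\quad C=\begin{bmatrix}H&0\\0&I\end{bmatrix},\quad S\text{ nilpotent}. \tag{5}$$

A law *stabilizes* the system if, for each initial time, $\xi=0$ is Lyapunov stable and $\xi(k),v(k)$ converge to zero uniformly over bounded sets of initial states. Uniformity in the initial time is not required.

We seek one law (3) that performs on every system (1) as well as a law tailored to that system. Section III constructs a law that matches the rate of all periodic linear gains at once. Section IV computes this rate and shows that nonlinear laws cannot improve it. Section V combines the two parts, and Section VI gives examples and the lower bound on peaking. The proofs are collected in the Appendix.

## III. A Model-independent Gain Scheduling Scheme

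### A. Problem Setup

In this section, (4) is any linear system with $q$ inputs and $d$ outputs. A *product of length* $T\ge1$ is a matrix

$$P=(A+BK(T-1)C)\cdots(A+BK(0)C),\qquad K(t)\in\mathbb R^{q\times d}.$$

With $\operatorname{spr}$ denoting the spectral radius, the best rate of periodic gains is

$$\rho_{\rm per}=\inf\{\operatorname{spr}(P)^{1/T}:\ T\ge1,\ P\text{ a product of length }T\}. \tag{6}$$

There are countably many pairs $(K(\cdot),\rho)$ in which $K:\mathbb N\to\mathbb Q^{q\times d}$ is periodic and $\rho>0$ is rational. List them as $(K_j(\cdot),\rho_j)$, $j\ge1$, so that *each pair occurs infinitely often*. Starting from $\Pi_0=h_1=1$, define

$$\begin{aligned}
b_j&=1+\max_k\|K_j(k)\|,\qquad w_j=j\,\Pi_{j-1},\qquad \Pi_j=w_1\cdots w_j,\\
h_j&=2h_{j-1}\max_{i\le j}(\rho_i/\rho_j)^{\Pi_j}\quad(j\ge2).
\end{aligned} \tag{7}$$

At time $k$, order the indices by the values $h_j\rho_j^k$. That is, write $i\prec_k j$ if $h_i\rho_i^k<h_j\rho_j^k$, or if these values agree and $i<j$. The *threshold* of candidate $j$ is

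$$\epsilon_j(k)=h_j\rho_j^k\prod_{i\preceq_k j}w_i. \tag{8}$$

Let $\Gamma(x)=x^\top x$. Let $\chi:\mathbb R\to[0,1]$ be a $C^\infty$ function that equals $1$ on $(-\infty,1]$ and $0$ on $[4,\infty)$. The proposed law is

$$\kappa^*(k,x)=\sum_{j\ge1}\pi_j\,K_j(k)x,\qquad \pi_j=\chi_j\prod_{i\prec_k j}(1-\chi_i),\qquad \chi_j=\chi\!\left(\frac{b_j^2\,\Gamma(x)}{\epsilon_j(k)^2}\right). \tag{9}$$

**Remark 1.** Up to smoothing, (9) applies the first candidate whose threshold is not exceeded. Since $x$ can be small while $\xi$ is large, an unsuitable candidate may be applied infinitely often. Such a candidate acts only on a small signal, however, so it can be treated as a small disturbance to a suitable candidate with a higher threshold. The product in (8) keeps thresholds with different rates apart when they pass each other. On a logarithmic scale, it is the familiar transformation from point particles to hard rods on a line.

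### B. Results

The first lemma shows that the thresholds are well separated and essentially keep their nominal rates.

**Lemma 1.** *For each $k$, every index has finitely many predecessors under $\prec_k$. Moreover:*

*a) $\epsilon_i(k)\le\epsilon_j(k)/w_j$ whenever $i\prec_k j$;*

*b) $\rho_j^{k-t}\epsilon_j(t)\le\Pi_{j-1}\,\epsilon_j(k)$ whenever $t\le k$;*

*c) $j\rho_j^k\le\epsilon_j(k)\le h_j\max\{\Pi_j,k\}\,\rho_j^k$.*

The second lemma shows that (9) is close to every candidate at the scale of that candidate.

**Lemma 2.** *Each $\kappa^*(k,\cdot)$ is well defined and $C^\infty$, and $\kappa^*(k,0)=0$. If $b_j\|x\|\le\epsilon_j(k)$, then*

$$\|\kappa^*(k,x)-K_j(k)x\|\le 2b_j\,\epsilon_j(k)/w_j. \tag{10}$$

**Theorem 1.** *Apply the law (9) to any system (4) with $q$ inputs and $d$ outputs. For every $\rho>\rho_{\rm per}$, $R>0$ and $k_0\in\mathbb N$, there is an $M$ such that*

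$$\|\xi(k)\|+\|v(k)\|\le M\rho^k\qquad\text{whenever }k\ge k_0\text{ and }\|\xi(k_0)\|\le R. \tag{11}$$

*If $\rho_{\rm per}<1$, the law stabilizes the system.*

## IV. The Best Rate for a Given Window

### A. Problem Setup

In this section the model is known. Let $W(s)=H(sI-F)^{-1}G$, and let $(F_0,G_0,H_0)$ be a minimal realization of $W$, of order $n_0$. An eigenvalue of $F$ is *hidden* if it is uncontrollable or unobservable. Let $\rho_{\rm h}$ be the largest modulus of a hidden eigenvalue, with $\rho_{\rm h}=0$ if there is none. Thus (1) is stabilizable and detectable exactly when $\rho_{\rm h}<1$.

We call (1) *blocked* for the window (2) if

$$N_v=0,\qquad W\not\equiv0,\qquad W(s)=O(s^{N_y})\ \text{ as }s\to0.$$

In that case $F_0$ is invertible, and the Taylor expansion of $W$ at zero gives

$$H_0F_0^{-i}G_0=0,\qquad i=1,\dots,N_y. \tag{12}$$

Define

$$\rho^*=\begin{cases}\max\{\rho_{\rm h},\,|\det F_0|^{1/n_0}\}&\text{if (1) is blocked},\\ \rho_{\rm h}&\text{otherwise}.\end{cases} \tag{13}$$

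### B. Results

The next two lemmas concern an arbitrary controllable and observable triple $(A,B,C)$ of order $m\ge1$.

**Lemma 3.** *Let $1\le r<m$, $U\in\mathbb R^{r\times m}$ and $V\in\mathbb R^{m\times r}$. Suppose that $\det(UPV)\ne0$ for every product $P$. Then $\det(A+BKC)$ is nonzero and independent of $K$. Moreover, $\det(UPV)$ has the same value $c_T$ for all products of length $T$, and*

$$\limsup_{T\to\infty}|c_T|^{1/T}=|\det A|^{r/m}.$$

**Lemma 4.** *For such a triple, $\rho_{\rm per}=\inf_K|\det(A+BKC)|^{1/m}$.*

Lemma 4 is the form of the criteria in [8], [9] that we need. Its proof lowers the growth of an exterior power by sending a dominant direction into a slower one. This device comes from the theory of Lyapunov exponents and lower spectral radii [10], [11].

**Theorem 2.** *Consider any system (1) and any window (2).*

*(i) The system (4), (5) satisfies $\rho_{\rm per}=\rho^*$.*

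*(ii) Let $\rho^*>0$. Fix any window law, which may depend on $(F,G,H)$, and any values of the window entries before time zero. Then the set of initial states $z(0)$ for which $(\rho^*)^{-k}z(k)\to0$ has Lebesgue measure zero.*

## V. The Overall Scheme

Theorem 1 bounds the rate of (9) by $\rho_{\rm per}$. Theorem 2 identifies this number with $\rho^*$ and shows that no window law improves it. Together they give parts (i) and (ii) below. Parts (iii) and (iv) follow by evaluating (13).

**Theorem 3.** *Suppose Assumption 1 holds, and fix a window (2). The law (9) depends only on $d$ and $q$, and it has the following properties for every system (1).*

*(i) The bound (11) holds for every $\rho>\rho^*$. For fixed window entries before time zero and almost every $z(0)$,*

$$\limsup_{k\to\infty}\|z(k)\|^{1/k}=\rho^*.$$

*No law with the same window gives a smaller value on a set of positive measure.*

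*(ii) If $\rho^*<1$, the law stabilizes the system. If $\rho^*\ge1$, no law with the same window achieves $z(k)\to0$ from a set of initial states of positive measure.*

*(iii) For $x(k)=\operatorname{col}(y(k),v_1(k-1))$, the law stabilizes every stabilizable and detectable system. If the system is controllable and observable, (11) holds for every $\rho>0$.*

*(iv) For $x(k)=y(k)$, the law stabilizes every stabilizable and detectable system except those with $W\not\equiv0$, $W(0)=0$ and $|\det F_0|\ge1$. No static law stabilizes any of these exceptions.*

**Remark 2.** Compared with Theorem 3 of [1], part (iii) needs no order bound, no estimator and no hypothesis on the closed-loop gains. It adds Lyapunov stability and the optimal rate. The law (9) is a different controller, so the result does not decide whether Assumption 5 b) holds for the scheme of [1].

**Remark 3.** The dependence on time cannot be removed from a smooth law, and it cannot be made periodic. Suppose that (3) is $C^1$ in $x$, vanishes at $x=0$ and has period $T$. Apply it to $y(k+1)=2y(k)+bv(k)$. For $b=0$, the linearized period map has the eigenvalue $2^T$. For small $b\ne0$, it still has an eigenvalue outside the closed unit disc, so the origin is unstable.

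## VI. Examples

### A. Past outputs cannot replace a past input

For $N\ge1$, consider a minimal realization of

$$y(k+1)=2y(k-N)+v(k),\qquad W(s)=\frac{s^N}{s^{N+1}-2}.$$

This system is blocked whenever $N_v=0$ and $N_y\le N$, and then $\rho^*=2^{1/(N+1)}>1$. Under any Borel law that uses only time and the last $N$ outputs, almost every trajectory is therefore unbounded. The law in Theorem 3 (iii) uses only $y(k)$ and $v(k-1)$, and it gives superexponential convergence for all $N$.

Adding unused inputs and zero outputs gives such an example for any $p,q$. Hence the smallest state dimension of a time-varying controller that stabilizes all stabilizable and detectable systems is exactly one.

### B. Peaking

The constants in (7) grow very quickly, and the law (9) is not intended for implementation. For static laws, some of its poor transient behavior is unavoidable. Consider

$$y(k+1)=ay(k)+v(k),\qquad |y(0)|\le1. \tag{14}$$

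Call a law *regular* if it is continuous in $x$ and $\kappa(k,0)=0$ for all $k$. Its *peak* is the supremum of $|y(k)|$ over all $k$, $|y(0)|\le1$ and $|a|\le\Delta$. The law may depend on $\Delta>0$.

**Theorem 4.** *The following statements hold for (14).*

*(i) Every regular static law has peak at least $\exp\!\big(\frac{\Delta}{2e}-1\big)$.*

*(ii) The regular static law*

$$v(k)=\big(\Delta-\log\max\{1,e^k|y(k)|\}\big)\,y(k) \tag{15}$$

*gives $|y(k)|\le e^{2\Delta-k}$ for all $|a|\le\Delta$.*

*(iii) A regular law with window $\operatorname{col}(y(k),v(k-1))$ has peak at most $1+\Delta$ and gives $y(k)=0$ for $k\ge2$ and $|a|\le\Delta$.*

*(iv) If a regular static law stabilizes (14) for every $a\in\mathbb R$, then $\sup_k|\kappa(k,\eta)|=\infty$ for every $\eta\in(0,1]$.*

By (iv), stability in Theorem 3 (iv) cannot be made uniform in the initial time by choosing another regular law. It also follows that, under such a law, a small disturbance at a suitable late time can cause an arbitrarily large output. In contrast, Ho [12] showed that controllers with full memory achieve the minimax peak $1+\Delta$ for this system with zero initial state and disturbances bounded by one.

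## VII. Conclusion and Outlook

This work asked how much of a receding horizon learning scheme is needed to regulate an unknown noise-free linear system. Comparing the size of the current data with prescribed thresholds is enough to attain the best asymptotic rate that the data window permits (Sections III and V). This rate is limited only by hidden modes and, when no input is stored, by a volume obstruction (Section IV). In the first-order case, storing one input reduces the worst-case peak of regular laws from exponential to at most linear in the uncertainty (Section VI).

Two questions remain open. Theorem 4 treats only static laws, and it would be useful to know how the best peak depends on the window length for systems of higher order. We also do not know the shortest window, if there is one, for which a single smooth law combines convergence with robustness to bounded disturbances.

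## References

[1] C. Ebenbauer, F. Pfitz, and S. Yu, "Control of unknown (linear) systems with receding horizon learning," arXiv:2010.05891, 2020.

[2] B. Mårtensson, "The order of any stabilizing regulator is sufficient a priori information for adaptive stabilization," *Systems & Control Letters*, vol. 6, pp. 87–91, 1985.

[3] D. E. Miller, "Adaptive stabilization using a nonlinear time-varying controller," *IEEE Trans. Automatic Control*, vol. 39, pp. 1347–1359, 1994.

[4] A. Ilchmann, E. P. Ryan, and C. J. Sangwin, "Tracking with prescribed transient behaviour," *ESAIM: Control, Optimisation and Calculus of Variations*, vol. 7, pp. 471–493, 2002.

[5] B. Ho-Mock-Qai and W. P. Dayawansa, "Simultaneous stabilization of linear and nonlinear systems by means of nonlinear state feedback," *SIAM J. Control and Optimization*, vol. 37, pp. 1701–1725, 1999.

[6] A. Shakouri, M. Heidema, and H. J. van Waarde, "Robust stabilization of discrete-time linear systems requires nonlinear dynamic feedback," arXiv:2608.19010, 2026.

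[7] R. W. Brockett, "A stabilization problem," in *Open Problems in Mathematical Systems and Control Theory*, pp. 75–78, Springer, 1999.

[8] G. A. Leonov, "The Brockett problem for linear discrete control systems," *Automation and Remote Control*, vol. 63, pp. 777–781, 2002.

[9] Z. Artstein and G. Weiss, "State nullification by memoryless output feedback," *Mathematics of Control, Signals, and Systems*, vol. 17, pp. 38–56, 2005.

[10] J. Bochi and M. Viana, "The Lyapunov exponents of generic volume-preserving and symplectic maps," *Annals of Mathematics*, vol. 161, pp. 1423–1485, 2005.

[11] J. Bochi and I. D. Morris, "Continuity properties of the lower spectral radius," *Proc. London Mathematical Society*, vol. 110, pp. 477–509, 2015.

[12] D. Ho, "Consistent model chasing is minimax optimal: The exact value of scalar adversarial adaptive control under large parametric uncertainty," arXiv:2608.13651, 2026.

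## Appendix

### A. Proof of Lemma 1

Suppose $i>j$ and $i\prec_k j$. By (7),

$$(\rho_j/\rho_i)^k>h_i/h_j\ge2\max\{1,(\rho_j/\rho_i)^{\Pi_i}\}.$$

Consequently,

$$i>j\ \text{ and }\ i\prec_k j\quad\Longrightarrow\quad\rho_i<\rho_j\ \text{ and }\ \Pi_i<k. \tag{16}$$

Since $\Pi_i\ge i$, the index $j$ has finitely many predecessors.

a) If $i\prec_k j$, then $h_i\rho_i^k\le h_j\rho_j^k$. The product in (8) for $j$ contains all factors of the product for $i$, and also $w_j$. Every factor is at least one, which gives the claim.

b) By (16), an index $i>j$ that precedes $j$ at time $t$ also precedes it at all later times. At any time, the indices $i<j$ together contribute a factor in $[1,\Pi_{j-1}]$. Hence the product in (8) at time $t$ is at most $\Pi_{j-1}$ times the product at time $k$.

c) The lower bound follows from $h_j\ge1$ and $w_j\ge j$. Let $i$ be the numerically largest index with $i\preceq_k j$. The product in (8) is at most $\Pi_i$. Either $i=j$, or $\Pi_i<k$ by (16). ∎

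### B. Proof of Lemma 2

If $b_j\|x\|\le\epsilon_j(k)$, then $\chi_j=1$. Hence $\pi_i=0$ for all $i\succ_k j$, and telescoping gives

$$\sum_{i\preceq_k j}\pi_i=1-\prod_{i\preceq_k j}(1-\chi_i)=1. \tag{17}$$

Given $R>0$, choose $j\ge R$ with $K_j\equiv0$ and $\rho_j=1$. Then $b_j=1$, and $\epsilon_j(k)\ge R$ by Lemma 1 c). On the ball $\|x\|\le R$, (9) is therefore a fixed finite sum of smooth functions vanishing at zero. This proves the first statement.

Now let $j$ be any index with $b_j\|x\|\le\epsilon_j(k)$. By (17),

$$\kappa^*(k,x)-K_j(k)x=\sum_{i\prec_k j}\pi_i\,(K_i(k)-K_j(k))x.$$

If $\pi_i\ne0$ in this sum, then $\chi_i\ne0$. Thus $b_i\|x\|\le2\epsilon_i(k)\le2\epsilon_j(k)/w_j$ by Lemma 1 a). Also, $\|K_i(k)-K_j(k)\|\le b_i+b_j-2\le b_ib_j$. The weights are nonnegative and sum to at most one, so (10) follows. ∎

### C. Proof of Theorem 1

*Step 1: choice of a candidate.* Choose $\sigma$ and a rational $\bar\rho$ with $\rho_{\rm per}<\sigma<\bar\rho<\rho$. By (6) and continuity of the spectral radius, some product $P$ of length $T$ with rational gains satisfies $\operatorname{spr}(P)<\sigma^T$. Extend these gains to a periodic sequence $K(\cdot)$. The transition matrix of $A+BK(k)C$ then satisfies

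$$\|\Phi(k,t)\|\le c\,\sigma^{k-t},\qquad k\ge t,$$

for some $c\ge1$. Put

$$b=1+\max_k\|K(k)\|,\qquad D=cR\bar\rho^{-k_0}+\frac{2bc\|B\|}{\bar\rho-\sigma}.$$

The pair $(K(\cdot),\bar\rho)$ occurs infinitely often in the list. We can therefore choose one of its indices with $j\ge b\|C\|D$.

*Step 2: the state stays below the threshold.* We prove by induction that

$$\|\xi(k)\|\le D\,\epsilon_j(k)/j,\qquad k\ge k_0. \tag{18}$$

Suppose (18) holds at all times $t$ with $k_0\le t<k$. This is an empty hypothesis if $k=k_0$. At these times, $b\|x(t)\|\le\epsilon_j(t)$ by the choice of $j$. Put $\tilde v(t)=v(t)-K(t)x(t)$. Lemma 2, Lemma 1 b) and $w_j=j\Pi_{j-1}$ give

$$\|\tilde v(t)\|\le\frac{2b\,\epsilon_j(t)}{w_j}\le2b\,\bar\rho^{\,t-k}\,\frac{\epsilon_j(k)}{j}.$$

Lemma 1 c) gives $\sigma^{k-k_0}\le\bar\rho^{-k_0}\epsilon_j(k)/j$. By variation of constants,

$$\begin{aligned}
\|\xi(k)\|&\le cR\,\sigma^{k-k_0}+c\|B\|\sum_{t=k_0}^{k-1}\sigma^{k-1-t}\|\tilde v(t)\|\\
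&\le\Big(cR\bar\rho^{-k_0}+\frac{2bc\|B\|}{\bar\rho}\sum_{l\ge0}(\sigma/\bar\rho)^l\Big)\frac{\epsilon_j(k)}{j}=D\,\frac{\epsilon_j(k)}{j}.
\end{aligned}$$

*Step 3: rate and stability.* By (18) and (10), $\|v(k)\|\le(1+2b)\epsilon_j(k)$. Since $\bar\rho<\rho$, the upper bound in Lemma 1 c) now yields (11).

If $\rho_{\rm per}<1$, take $\rho<1$. Then (11) gives uniform convergence on bounded sets. Given $\eta>0$, there is in particular a $k_1$ such that $\|\xi(k)\|<\eta$ for all $k\ge k_1$ and $\|\xi(k_0)\|\le1$. The finitely many earlier states depend continuously on $\xi(k_0)$ and vanish when it does. They too have norm below $\eta$ when $\xi(k_0)$ is small enough. This is Lyapunov stability. ∎

### D. Proof of Lemma 3

We write $\wedge^r$ for the $r$-th exterior power of a matrix. It is multiplicative, and the eigenvalues of $\wedge^rP$ are the products of $r$ eigenvalues of $P$ with distinct indices.

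We also use that a nonconstant real polynomial that is affine in each variable separately has a real zero. To see this, choose a variable that occurs, fix the others so that its coefficient is nonzero, and solve.

*Step 1: irreducibility.* We show that $f(s,K)=\det(sI-A-BKC)$ is irreducible over the field $\mathbb C(K)$ of rational functions in the entries of $K$. Otherwise, by Gauss's lemma, $f=f_1f_2$ with $f_1,f_2\in\mathbb C[K][s]$ monic and of positive degree in $s$.

The transfer matrix $\mathcal W(s)=C(sI-A)^{-1}B$ is nonzero. After a generic change of input and output bases, which is an invertible linear change of $K$, none of its entries vanishes identically. Since

$$\partial f/\partial K_{il}\big|_{K=0}=-\det(sI-A)\,\mathcal W_{li}(s),$$

every entry of $K$ then occurs in $f$.

Changing one row of $K$ is a perturbation of rank at most one. Hence $f$ has total degree one in the entries of that row. Degrees add under multiplication, so the row occurs in exactly one of $f_1,f_2$. The same holds for each column. Every row meets every column, so all entries occur in the same factor. The other factor depends only on $s$, and any of its roots $\lambda$ satisfies $f(\lambda,K)=0$ for all complex $K$.

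This contradicts minimality. Indeed, multiply on the left and right by invertible matrices to bring $\lambda I-A$ to the form $\operatorname{diag}(I,0_{l\times l})$ with $l\ge1$. Partition the transformed $B$ and $C$ accordingly. By the Hautus tests, the lower block $B_2$ has full row rank and the right block $C_2$ has full column rank. Choose a complex $K$ with $B_2KC_2=-I$. Then $f(\lambda,\tau K)$ is a nonzero multiple of $\tau^l+O(\tau^{l+1})$, which does not vanish identically.

*Step 2: a fixed eigenvalue of the exterior power.* For products of length $T$, $\det(UPV)$ is affine in each gain entry, again because that entry enters through a matrix of rank at most one. It has no real zero, so it equals a constant $c_T\ne0$. Taking a constant gain and writing $X_K=\wedge^r(A+BKC)$, we obtain for large $|s|$

$$\sum_{T\ge1}c_Ts^{-T}=(\wedge^rU)\,X_K(sI-X_K)^{-1}(\wedge^rV).$$

This rational function does not depend on $K$. It has a nonzero pole, since the series does not terminate. Let $\gamma$ be a pole of largest modulus. Then $\limsup|c_T|^{1/T}=|\gamma|>0$, and $\det(\gamma I-X_K)=0$ for all real $K$, hence identically in $K$.

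*Step 3: the value of $|\gamma|$.* Let $\lambda_1,\dots,\lambda_m$ be the roots of $f$ in its splitting field over $\mathbb C(K)$. By Step 2, after renumbering, $\gamma=\lambda_1\cdots\lambda_r$. By Step 1, the Galois group $\mathcal G$ acts transitively on the roots, and it fixes $\gamma\in\mathbb C$. Multiplying the images of this identity under all elements of $\mathcal G$ gives

$$\gamma^{|\mathcal G|}=(\lambda_1\cdots\lambda_m)^{r|\mathcal G|/m}=\det(A+BKC)^{r|\mathcal G|/m}.$$

Hence $\det(A+BKC)$ is a nonzero constant, and $|\gamma|=|\det A|^{r/m}$. ∎

### E. Proof of Lemma 4

Let $\delta=\inf_K|\det(A+BKC)|$. Since $\operatorname{spr}(P)\ge|\det P|^{1/m}$, we have $\rho_{\rm per}\ge\delta^{1/m}$. The determinant is affine in each entry of $K$, so it either has a real zero or is a nonzero constant.

*Case a) The determinant has a zero.* Take a product $P_0$ of minimal rank $r$. Then $r<m$. Suppose $r\ge1$, and write $P_0=VU$ with $V\in\mathbb R^{m\times r}$ and $U\in\mathbb R^{r\times m}$. For every product $P$, the product $P_0PP_0=V(UPV)U$ has rank at least $r$, so $\det(UPV)\ne0$. Lemma 3 now contradicts the assumption of this case. Hence $P_0=0$ and $\rho_{\rm per}=0$.

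*Case b) The determinant is a nonzero constant.* Dividing $A$ and $B$ by $\delta^{1/m}$, we may assume $|\det P|=1$ for all products. We must show $\rho_{\rm per}\le1$, which is clear if $m=1$. For $m\ge2$, define

$$\Lambda(P)=\sum_{i=1}^{m-1}\log\|\wedge^iP\|\ge0.$$

Let $\Lambda_*$ be the infimum of $\Lambda(P)/T$ over all $T$ and all products of length $T$.

Fix $\eta>0$ and a product $P_0$ of length $T$ with $\Lambda(P_0)\le T(\Lambda_*+\eta)$. Order its eigenvalues so that $|\mu_1|\ge\dots\ge|\mu_m|$, and put $a_i=|\mu_1\cdots\mu_i|=\operatorname{spr}(\wedge^iP_0)$. We claim that

$$g_r:=\log|\mu_r/\mu_{r+1}|\le2T\eta,\qquad r=1,\dots,m-1. \tag{19}$$

Assume $g_r>0$. Then $a_r>1$, because $a_m=1$. The spectral projector of $P_0$ for $\mu_1,\dots,\mu_r$ is real. Write it as $VU$ with $UV=I_r$. We have $|\det(UP_0^tV)|=a_r^t$, which is incompatible with the conclusion of Lemma 3. Hence some product $P_1$ satisfies $\det(UP_1V)=0$.

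The matrix $\wedge^rP_0$ has the simple dominant eigenvalue $\mu=\mu_1\cdots\mu_r$, with spectral projector $E=(\wedge^rV)(\wedge^rU)$. Thus, for $t\ge1$,

$$\wedge^rP_0^t=\mu^tE+Y^t,\qquad\operatorname{spr}(Y)\le a_re^{-g_r},\qquad E(\wedge^rP_1)E=0.$$

Let $Q_t=P_0^tP_1P_0^t$. The term containing $\mu^{2t}$ drops out of $\wedge^rQ_t$, so

$$\limsup_{t\to\infty}\tfrac1t\log\|\wedge^rQ_t\|\le2\log a_r-g_r.$$

For $i\ne r$, the corresponding upper limit is at most $2\log a_i$. The length of $Q_t$ is $2tT$ plus a constant. Summing over $i$ therefore gives

$$2T\Lambda_*\le2\sum_{i=1}^{m-1}\log a_i-g_r\le2\Lambda(P_0)-g_r\le2T(\Lambda_*+\eta)-g_r.$$

This proves (19). Since $|\mu_m|\le1$, it follows that $\operatorname{spr}(P_0)^{1/T}\le e^{2m\eta}$. Letting $\eta\to0$ completes the proof. ∎

### F. Proof of Theorem 2

In the blocked case, we write

$$\mathcal H=\operatorname{col}(H_0,H_0F_0^{-1},\dots,H_0F_0^{1-N_y}).$$

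*Step 1: $\rho_{\rm per}\le\rho^*$.* In Kalman coordinates for (4), all matrices $A+BKC$ have the same block triangular form. The only diagonal block that depends on $K$ is $A_0+B_0KC_0$, where $(A_0,B_0,C_0)$ is the minimal part. The other diagonal blocks carry the hidden eigenvalues of (4).

Every nonzero hidden eigenvalue of (4) is hidden in (1). Indeed, by (5) and nilpotency of $S$, a left eigenvector of $A$ for a nonzero eigenvalue has the form $[\psi\ \ 0]$. It annihilates $B$ only if $\psi G=0$. A right eigenvector in $\ker C$ has the form $\operatorname{col}(z,0)$ with $Hz=0$. The other diagonal blocks therefore have spectral radius at most $\rho_{\rm h}$.

It remains to apply Lemma 4 to the minimal part, whose transfer matrix is

$$\mathcal W(s)=\operatorname{col}\big(W(s),\dots,s^{1-N_y}W(s),\,s^{-1}J,\dots,s^{-N_v}J\big).$$

If $\mathcal W\equiv0$, there is no minimal part. Otherwise there are three cases.

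- If $\mathcal W$ has a pole at zero, then $A_0$ is singular, and the minimal part has rate zero.
- If $\mathcal W(0)$ is finite and nonzero, then $\det(A_0+B_0KC_0)=\det A_0\,\det(I-K\mathcal W(0))$ vanishes for some real $K$. The rate is again zero.
- If $\mathcal W(0)=0$, then (1) is blocked. By (12), $s^{-i}W(s)=H_0F_0^{-i}(sI-F_0)^{-1}G_0$ for $0\le i<N_y$. Thus $(F_0,G_0,\mathcal H)$ is a minimal realization of $\mathcal W$, and its rate is $|\det F_0|^{1/n_0}$.

*Step 2: statement (ii) when $\rho^*=\rho_{\rm h}$.* Let $Z$ be the set of initial states in (ii). It is a Borel set. Let $\lambda$ be a hidden eigenvalue of modulus $\rho^*$.

If $\lambda$ is uncontrollable, there is a nonzero complex row vector $\psi$ with $\psi z(k)=\lambda^k\psi z(0)$. Hence $Z$ lies in the proper subspace $\{z\in\mathbb R^n:\psi z=0\}$.

If $\lambda$ is unobservable, the real or imaginary part of an eigenvector gives an unobservable vector $\omega$ with $(\rho^*)^{-k}F^k\omega\not\to0$. The initial states $z$ and $z+\tau\omega$ produce the same outputs and inputs, so their trajectories differ by $\tau F^k\omega$. Each line parallel to $\omega$ thus meets $Z$ in at most one point. By Fubini's theorem, $Z$ has measure zero.

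*Step 3: statement (ii) when (1) is blocked and $\rho^*=|\det F_0|^{1/n_0}$.* Use Kalman coordinates for (1), and let $\zeta$ be the controllable and observable component. Fix all other components of $z(0)$. Then

$$\zeta(k+1)=F_0\zeta(k)+G_0v(k)+\beta(k),\qquad y(k)=H_0\zeta(k)+\beta'(k),$$

where $\beta,\beta'$ do not depend on $\zeta(0)$ or on the inputs. For $0\le i\le\min\{k,N_y-1\}$, solving backwards gives

$$\zeta(k-i)=F_0^{-i}\zeta(k)-\sum_{l=1}^{i}F_0^{-l}\big(G_0v(k-i+l-1)+\beta(k-i+l-1)\big).$$

By (12), multiplication by $H_0$ removes the input terms. Hence $y(k-i)$ equals $H_0F_0^{-i}\zeta(k)$ plus a term independent of $\zeta(0)$. The window entries before time zero are fixed. It follows that $v(k)=\varphi_k(\mathcal H\zeta(k))$ for Borel maps $\varphi_k$ that do not depend on $\zeta(0)$. Therefore

$$\zeta(k+1)=F_0\,\Sigma_k(\zeta(k))+\beta(k),\qquad\Sigma_k(\zeta)=\zeta+F_0^{-1}G_0\,\varphi_k(\mathcal H\zeta).$$

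By (12), $\mathcal HF_0^{-1}G_0=0$. Thus $\Sigma_k$ translates each coset of $\ker\mathcal H$ within itself. It is a Borel bijection, and it preserves Lebesgue measure by Fubini's theorem. The bijection $\zeta(0)\mapsto\zeta(k)$ consequently multiplies measure by $|\det F_0|^k=(\rho^*)^{n_0k}$.

For every $k$ and $\eta>0$, the set $\{\zeta(0):\|\zeta(k)\|\le\eta(\rho^*)^k\}$ therefore has measure $c\,\eta^{n_0}$, where $c$ is the volume of the unit ball. By Fatou's lemma, the set on which this inequality holds for all large $k$ has measure at most $c\,\eta^{n_0}$. It contains the section of $Z$ under consideration. Letting $\eta\to0$ shows that every such section has measure zero, and hence so does $Z$.

*Step 4: equality in (i).* If $\rho_{\rm per}<\rho^*$, some periodic linear window law would give $(\rho^*)^{-k}z(k)\to0$ for all initial states. This contradicts (ii). ∎

### G. Proof of Theorem 4

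For a regular static law and a fixed $a$, let $I_k$ be the set of values $y(k)$ reached from $|y(0)|\le1$. By continuity, $I_k$ is an interval, and it contains zero.

(i) Let $T=\lfloor\Delta/(2e)\rfloor$, and consider the $2T$ numbers

$$\theta_k^\pm=-\frac{\kappa(k,\pm e^k)}{\pm e^k},\qquad k=0,\dots,T-1.$$

They do not depend on $a$. The open intervals of radius $e$ around them have total length $4eT\le2\Delta$, so they cannot cover the closed interval $[-\Delta,\Delta]$. Choose $a\in[-\Delta,\Delta]$ outside all of them.

We show that $I_k$ contains $e^k$ or $-e^k$ for each $k\le T$. This holds for $k=0$. If $\pm e^k\in I_k$ with $k<T$, its successor has modulus $|a-\theta_k^\pm|e^k\ge e^{k+1}$. Since $I_{k+1}$ is an interval containing zero, it contains $e^{k+1}$ or $-e^{k+1}$. Hence the peak is at least $e^T\ge\exp(\frac{\Delta}{2e}-1)$.

(ii) Put $\alpha=a+\Delta\in[0,2\Delta]$ and $u_k=e^k|y(k)|$. Under (15),

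$$u_{k+1}=e\,\big|\alpha-\log\max\{1,u_k\}\big|\,u_k.$$

We use the inequality $et\le e^t$. If $u_k\le1$, then $u_{k+1}\le e\alpha\le e^\alpha$. If $1\le u_k\le e^\alpha$, put $t=\alpha-\log u_k\ge0$. Then $u_{k+1}=et\,e^{\alpha-t}\le e^\alpha$. Since $u_0\le1$, induction gives $u_k\le e^\alpha\le e^{2\Delta}$ for all $k$.

(iii) Write $u$ for the stored input. Let $\kappa(0,y,u)=y$, let $\kappa(k,\cdot)=0$ for $k\ge2$, and let

$$\kappa(1,y,u)=y-\frac{y^2u}{\max\{u^2,\ y^2/(1+\Delta)^2\}},\qquad\kappa(1,0,0)=0.$$

The fraction has modulus at most $(1+\Delta)^2|u|$, so the law is regular. Along the closed loop, $y(1)=(a+1)v(0)$, and hence $|y(1)|\le(1+\Delta)|v(0)|\le1+\Delta$. It follows that $v(1)=-ay(1)$, so $y(k)=0$ for $k\ge2$.

(iv) Suppose that $\sup_k|\kappa(k,\eta)|<\infty$ for some $\eta\in(0,1]$. Choose $a$ so large that $a\eta+\kappa(k,\eta)\ge\eta$ for all $k$. By induction, $[0,\eta]\subseteq I_k$ for all $k$. This contradicts uniform convergence over $|y(0)|\le1$. ∎
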